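# Sharp complexity bounds for inequality constrained optimization without constraint values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible SQP algorithm of Sohrabi-Haghighat and Ghasemi takes its search direction from a subproblem that contains the gradients of the constraints but not their values. We determine what it costs to do without these values. We consider smooth, possibly nonconvex problems of unrestricted dimension with $m\ge7$ constraints, and with bounded Hessians, constraint gradients and initial gap. An oracle call returns all gradients and, at an infeasible point, the index of the first violated constraint. For $\varepsilon\le c/m$, finding a feasible point whose Pironneau–Polak optimality measure is at most $\varepsilon$ takes $\Theta(m^{1/2}/\varepsilon)$ calls for deterministic methods and $\Theta(m^{1/4}/\varepsilon)$ calls for randomized methods. With all constraint values it takes $\Theta(1/\varepsilon)$. Near a nondegenerate boundary solution, derivatives and a bounded number of feasibility or working set tests per iteration fail to give superlinear convergence for almost every right-hand side. Two examples show that the convergence theorems stated for the algorithm of Sohrabi-Haghighat and Ghasemi do not hold.

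**Keywords:** *Feasible SQP method, Inequality constrained optimization, Lower bound, Oracle complexity, Randomized algorithm.*

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{1}$$

with smooth $f,g_j:\mathbb R^n\to\mathbb R$ and feasible set $X$. At $x\in X$, the feasible SQP method of Lawrence and Tits [6] solves

$$\begin{array}{ll}\min&z+\frac12d^THd\\ \text{s.t.}&\nabla f(x)^Td\le z,\\ &g_j(x)+\nabla g_j(x)^Td\le\eta z,\quad j=1,\dots,m.\end{array}\tag{2}$$

For $H=I$ and $\eta=1$ this is the subproblem of Pironneau and Polak [8], whose optimal value we denote by $-\theta(x)$. By duality,

$$\theta(x)=\min\Big\{\tfrac12\Big\|\lambda_0\nabla f(x)+\sum_{j=1}^m\lambda_j\nabla g_j(x)\Big\|^2-\sum_{j=1}^m\lambda_jg_j(x)\ :\ \lambda\ge0,\ \sum_{j=0}^m\lambda_j=1\Big\}.\tag{3}$$

Thus $\theta$ vanishes exactly at the Fritz John points, which are KKT points when the active gradients are linearly independent. We call $x\in X$ an *$\varepsilon$-solution* if $\theta(x)\le\varepsilon$. If the Hessians and the initial gap are at most 1, the step from this subproblem keeps feasibility and lowers $f$ by at least $\theta(x)$. So $1/\varepsilon$ steps suffice, whatever $m$ is.

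In [11], subproblem (2) is replaced by

$$\begin{array}{ll}\min&z+\frac12d^THd\\ \text{s.t.}&\nabla f(x)^Td=z,\\ &\nabla g_j(x)^Td=\eta z,\quad j\in J,\end{array}\tag{4}$$

where $J$ is a working set. As in Zoutendijk's method [14], the numbers $g_j(x)$ are absent from the subproblem, and the line search asks only whether a trial point violates a constraint. Global and superlinear convergence are nevertheless asserted. This raises the question of how good any method can be if it learns about the constraints through derivatives and feasibility tests.

Objective values are known to be dispensable in smooth unconstrained optimization. Gradient descent does not use them, and even the optimal second-order complexity can be reached without them [4]. Methods based on comparisons are studied in [9]. In nonsmooth optimization, by contrast, deterministic methods need function values [5]. For the smooth problem (1) with all gradients available, the best lower bound known to us is $\Omega(1/\varepsilon)$, inherited from the unconstrained case [2], where $\theta=\frac12\|\nabla f\|^2$. A bound of the same order for a known polytope and higher smoothness is given in [15]. These bounds do not grow with $m$.

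We show that constraint values are worth a power of $m$, and we find the power. Under the normalization of Section 2, in unrestricted dimension, and for $m\ge7$ and $\varepsilon\le c/m$, the optimal numbers of calls are as follows.

| Information per call, besides all gradients | Deterministic | Randomized |
|---|---|---|
| All constraint values | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| Index of the first violated constraint | $\Theta(m^{1/2}/\varepsilon)$ | $\Theta(m^{1/4}/\varepsilon)$ |
| That index and $r\le m$ chosen values | $\Theta\big((\frac m{r+1})^{1/2}/\varepsilon\big)$ | $\Omega\big((\frac m{r+1})^{1/4}/\varepsilon\big)$ |

The upper bounds are attained by feasible descent methods. The lower bounds allow infeasible iterates, unlimited memory, derivatives of all orders and the value of $\max_jg_j$. They hold on problems satisfying the problem assumptions H 3.1–H 3.3 of [11].

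The exponents come from numerical integration. A method can track each $g_j$ by integrating its gradient. With $q$ evaluations per step of length $\sqrt\varepsilon$, the error reaches $\varepsilon$ after about $q$ steps, or after about $q^3$ steps if the nodes are random. These are Bakhvalov's rates for Lipschitz integrands [1]. Locating all the constraints afresh costs about $m$ calls. The two costs balance at $q=m/q$ and $q=m/q^3$, respectively. The main work is to force every method to pay one of these costs again and again. Besides the bump functions of [1], we use the ideas of a resisting oracle [7] and of a hidden path [12].

Section 2 describes the oracles and the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the local rate, and Section 6 examines Algorithm A of [11] itself.

## 2. Description of the oracles and the algorithm

In Sections 2–4, $c$ and $C$ denote positive absolute constants, and the problems satisfy the following assumptions.

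**H 2.1.** A point $x^0\in X$ is given, and $f(x^0)-\inf_Xf\le1$.

**H 2.2.** The functions are twice continuously differentiable, and $\|\nabla^2f\|$, $\|\nabla^2g_j\|$ and $\|\nabla g_j\|$ are at most 1 on $\mathbb R^n$.

A call of the *basic oracle* at any $x\in\mathbb R^n$ returns $f(x)$, $\nabla f(x)$ and all $\nabla g_j(x)$. It also reports either that $x\in X$ or the least $j$ with $g_j(x)>0$, which we call the *blocking index*.

For $0\le r\le m$, the stronger oracle $O_r$ returns in addition:

- all existing higher derivatives at $x$;
- the value of the blocking constraint and the value $\max_jg_j(x)$;
- the values at $x$ of $r$ constraints chosen by the method.

A method may perform arbitrary computations between calls. Its bound on the number of calls must hold in every dimension.

The following algorithm uses the basic oracle. It keeps an estimate $a_j$ of $g_j(x)$ for each constraint that has blocked a step. It has a deterministic version (D) and a randomized version (R).

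**Algorithm B.**

**Step 0.** Initialization: Choose $\sigma>0$, $q\ge1$ and, in version (R), a positive integer $S$. Set $x=x^0$ and $J=\emptyset$, and call the oracle at $x$.

**Step 1.** Computation of the direction: Solve

$$\begin{array}{ll}\min&z+\frac12\|d\|^2\\ \text{s.t.}&\nabla f(x)^Td\le z,\\ &a_j+\nabla g_j(x)^Td\le z,\quad j\in J.\end{array}\tag{5}$$

Let $-\hat\theta$ be the optimal value. Let $\lambda_j$, $j\in\{0\}\cup J$, be multipliers; they are nonnegative and sum to 1. If $\hat\theta>\sigma$, go to Step 3.

**Step 2.** Apparent stationarity:

(D) Return $x$.

(R) Append $x$ to a list of records, allowing repetitions. Draw $j$ with probability $\lambda_j$, and decrease $a_j$ by $\sigma$ if $j\ne0$. If there are $S$ records, return one of them uniformly at random. Otherwise go to Step 1.

**Step 3.** Feasibility test: Put $w=\sigma d/(q\hat\theta)$ and call the oracle at $x+w$. If this point is feasible, go to Step 4. Otherwise let $j$ be the blocking index. If $j\notin J$, add it to $J$ with $a_j=-\|w\|$ (an *entry*). If $j$ was already in $J$, increase $a_j$ by $\sigma$ (a *revision*). Go to Step 1.

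**Step 4.** Update:

(D) For $j\in J$, replace $a_j$ by $a_j+\nabla g_j(x)^Tw-\sigma/q^2$.

(R) Draw $U$ uniformly from $[0,1]$ and call the oracle at $x+Uw$. For $j\in J$, replace $a_j$ by $\min\{0,\ a_j+\nabla g_j(x+Uw)^Tw\}$.

In both versions, replace $x$ by $x+w$ and go to Step 1.

**Remark.** Algorithm A of [11] does read constraint values outside (4), namely in choosing $J$, the tilt $\eta$ and a correction step. It is therefore not covered by our general bounds. Section 6 shows directly that these uses do not make up for the missing terms.

## 3. Global complexity of the algorithm

**Lemma 3.1** *Suppose that $x\in X$ and $a_j\le0$ for $j\in J$. Then*

*(1) $\theta(x)\le\hat\theta+\sum_{j\in J}\lambda_j(a_j-g_j(x))$.*

*If $\hat\theta>\sigma$, then also*

*(2) $\|w\|^2\le2\sigma/q^2$ and $f(x+w)\le f(x)-\sigma/q$;*

*(3) $g_j(x+w)>0$ implies $g_j(x)>-\|w\|$, and for $j\in J$ it implies $g_j(x)>a_j+\sigma$.*

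**Proof.** Duality for (5) gives

$$d=-\lambda_0\nabla f(x)-\sum_{j\in J}\lambda_j\nabla g_j(x),\qquad\hat\theta=\tfrac12\|d\|^2-\sum_{j\in J}\lambda_ja_j.$$

Inserting this $\lambda$ into formula (3) proves the first claim. We also get $\|d\|^2\le2\hat\theta$.

Write $w=\alpha d$ with $\alpha=\sigma/(q\hat\theta)\in(0,1)$. Then $\|w\|^2\le2\sigma^2/(q^2\hat\theta)\le2\sigma/q^2$, and

$$f(x+w)-f(x)\le\alpha\big(\nabla f(x)^Td+\tfrac12\|d\|^2\big)\le-\alpha\hat\theta=-\sigma/q.$$

The first part of the last claim follows from $\|\nabla g_j\|\le1$. For $j\in J$, since $g_j(x)\le0$,

$$0<g_j(x+w)\le g_j(x)+\alpha\big(\nabla g_j(x)^Td+\tfrac12\|d\|^2\big)\le\alpha\big(g_j(x)-a_j-\hat\theta\big).\qquad\square$$

In particular, as long as the estimates are nonpositive, Step 4 is executed at most $q/\sigma$ times.

**Theorem 3.2** *Assume H 2.1–H 2.2 and $0<\varepsilon\le1$. Version (D) with $\sigma=\varepsilon$ and $q=\sqrt m$ returns an $\varepsilon$-solution within $1+m+5\sqrt m/\varepsilon$ calls of the basic oracle. With $O_r$, $r\ge1$, at most $\lceil m/r\rceil+\sqrt{2\lceil m/r\rceil}/\varepsilon$ calls suffice.*

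**Proof.** Consider the gap $g_j(x)-a_j$ for $j\in J$. By Lemma 3.1, it lies in $[0,\sqrt{2\sigma}/q]$ at entry. A revision lowers it by $\sigma$ and leaves it positive. Since

$$|g_j(x+w)-g_j(x)-\nabla g_j(x)^Tw|\le\sigma/q^2,$$

Step 4 raises it by an amount in $[0,2\sigma/q^2]$. By induction, $a_j\le g_j(x)\le0$ throughout. Lemma 3.1(1) then shows that the returned point is an $\varepsilon$-solution.

Each constraint enters at most once and is revised at most $(\sqrt{2\sigma}+2)/(q\sigma)\le4/(q\sigma)$ times. The number of calls is therefore at most $1+q/\sigma+m+4m/(q\sigma)$.

With $O_r$, first read all values at $x^0$ and put every index in $J$ with its exact value. Take $q^2=2\lceil m/r\rceil$. At each accepted point, reset $r$ estimates to their exact values, in cyclic order. All gaps then stay in $[0,\sigma]$, so by Lemma 3.1(3) no step is blocked. $\square$

Random quadrature errors have both signs, so the estimates in version (R) are no longer lower bounds. We use a potential of the kind familiar from online gradient descent [13].

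**Theorem 3.3** *Assume H 2.1–H 2.2 and $0<\varepsilon\le1/m$. Put*

$$\sigma=\varepsilon/12,\qquad q=m^{1/4},\qquad S=\big\lceil q/\sigma+3m/(q\sqrt\sigma)\big\rceil.$$

*With probability at least $2/3$, version (R) returns an $\varepsilon$-solution within $Cm^{1/4}/\varepsilon$ calls of the basic oracle.*

**Proof.** Lemma 3.1(3) and the truncation in Step 4 keep all $a_j\le0$. Define

$$E_j=\frac{a_j-g_j(x)}\sigma,\qquad V=\sum_{j\in J}h(E_j),\qquad h(E)=\begin{cases}E^2,&E\ge-1,\\-2E-1,&E\le-1.\end{cases}$$

Then $h\ge0$, $h'(E)\ge2E$, and $h(E+\zeta)\le h(E)+h'(E)\zeta+\zeta^2$. Four kinds of events change $V$.

*Entry.* The new $E_j$ lies in $[-\|w\|/\sigma,0]$. Hence $V$ increases by at most $2|E_j|\le3/(q\sqrt\sigma)$.

*Revision.* Here $E_j<-1$ is replaced by $E_j+1$. By convexity, $V$ decreases by at least $h(-1)-h(0)=1$.

*Step 4.* Before truncation, $E_j$ changes by

$$\zeta_j=\frac1\sigma\Big(\nabla g_j(x+Uw)^Tw-\int_0^1\nabla g_j(x+\tau w)^Tw\,d\tau\Big).$$

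This has conditional mean zero, and $|\zeta_j|\le\|w\|^2/(2\sigma)\le q^{-2}$. Truncation can only move a positive $E_j$ to a smaller nonnegative value. So the expected increase of $V$ is at most $mq^{-4}=1$.

*Record.* The conditional expected change of $V$ is at most

$$\sum_{j\in J}\lambda_j(1-h'(E_j))\le1-2\sum_{j\in J}\lambda_jE_j\le3-2\theta(x)/\sigma,$$

by Lemma 3.1(1) and $\hat\theta\le\sigma$.

The length of the run has a deterministic bound. Indeed, there are at most $m$ entries, $q/\sigma$ accepted steps and $S$ records. Each increases $\sum_j\max\{0,-E_j\}$ by a bounded amount, and each revision decreases it by 1. We may therefore sum the conditional expectations.

Let $R$ be the number of revisions and $\hat x$ the output. Since $V$ starts at zero and is nonnegative,

$$\mathbf E R+\frac{2S}\sigma\,\mathbf E\,\theta(\hat x)\le\frac{3m}{q\sqrt\sigma}+\frac q\sigma+3S\le4S.$$

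By Markov's inequality, each of the events $R>24S$ and $\theta(\hat x)>12\sigma$ has probability at most $1/6$. Outside them, $\hat x$ is an $\varepsilon$-solution and the number of calls is at most $1+m+2q/\sigma+24S$. This is at most $Cm^{1/4}/\varepsilon$ because $m\le1/\varepsilon$. $\square$

## 4. The lower bound

The hard feasible set is a long corridor with a sequence of narrow gates. The position of each gate is a vector of signs. It can be found by meeting the walls one at a time, or by integrating their slopes over the stretch before the gate. Inside each gate the corridor turns in a hidden direction, so that gates cannot be skipped.

### 4.1. The problems

Fix a $C^\infty$ function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$, $\beta'>0$ on $(0,1)$ and $\beta(\frac12)=\frac12$. All its derivatives vanish outside $(0,1)$.

Let $m\ge7$, $0\le r\le m$ and $p=\lfloor(m-3)/4\rfloor$. Let $Q$ be the least even square with $Q\ge\max\{16,p/(r+1)\}$. Both $Q$ and $p/(r+1)$ are within absolute factors of $m/(r+1)$. Put

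$$A=\begin{cases}Q/2&\text{against deterministic methods},\\ \sqrt Q&\text{against randomized methods},\end{cases}\qquad L=\frac Q{\sqrt A}\ge1.\tag{6}$$

A *word* is a vector $\xi\in\{-1,0,1\}^Q$ whose entries, called *letters*, sum to $sA$ for a *sign* $s\in\{-1,1\}$.

Let $K,D$ be positive integers, chosen below. A problem is specified by words $\xi^{kj}$ with signs $s_{kj}$, for $k\le K$ and $j\le p$, and by *keys* $e_1,\dots,e_K$, each a coordinate vector of $\mathbb R^D$. Write $\bar y_k=(s_{kj})_{j\le p}/\sqrt p$, a unit vector.

The variables are $x=(t,y,v)\in\mathbb R\times\mathbb R^p\times(\mathbb R^D)^K$. Put $\ell=6LK$ and $t_k=(6k-3)L$. A point belongs to *stage $k$* if $t_k$ is nearest to $t$, with ties resolved downward. For such a point put $u=|t-t_k|$ and define

$$\begin{aligned}\phi_j(t)&=\frac1A\sum_{i=1}^Q\xi_i^{kj}\,\beta\big(i-\sqrt A\,(u-2L)\big),\\ W(t)&=\tfrac12+6L\,\beta(u/L-1),\\ \psi(t)&=\Big(\beta\big(\tfrac12+(t-t_l)/L\big)\,e_l\Big)_{l=1}^K,\\ \omega(t,y)&=\beta(17-\|y\|^2)\,\big[1-\beta(2-2u/L)\,\beta(2-4\bar y_k^Ty)\big].\end{aligned}\tag{7}$$

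We have $\phi_j=s_{kj}$ for $u\le2L$, $\phi_j=0$ for $u\ge3L$, and $|\phi_j|\le Q/A\le L$ everywhere.

The objective is $F(x)=-t$. The constraint functions $G_1,\dots,G_m$ are, in this order:

- $G_1=\frac12-\omega(t,y)\,\beta(1-2\|v-\psi(t)\|^2)$;
- the *end constraints* $-t$ and $t-\ell$;
- the *fixed walls* $\pm\sqrt p\,y_j-B_j$, where $B_j=3+j/(p+1)$, for $j=1,\dots,p$;
- the *moving walls* $\pm(\sqrt p\,y_j-\phi_j(t))-W(t)$, for $j=1,\dots,p$;
- $m-4p-3$ copies of the constant $-1$.

For $u\ge2L$ we have $W-|\phi_j|>4$. There, each moving wall is strictly smaller than the fixed wall with the same $j$ on the same side.

**Lemma 4.1** *These functions are $C^\infty$, with Hessians bounded by $C$ and gradients bounded by $C\sqrt p$. The feasible set is compact and contains the origin. At every feasible point, $\omega=1$, $\nabla\omega=0$, and the active gradients are linearly independent.*

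**Proof.** The expressions in $u$ are constant near $u=0$ and join smoothly at $u=3L$. At any $t$, at most one term of $\phi_j$ and one block of $\psi$ have nonzero derivatives. Hence the first two derivatives of $\phi_j$, $W$ and $\psi$ are bounded by $C$. The product in $G_1$ is supported where $\|y\|^2\le17$ and $\|v-\psi\|\le1$, which gives the bounds for $G_1$. Compactness and the feasibility of the origin follow from the list of constraints.

At a feasible point, the fixed walls give $\|y\|<4$. If $u\le L$, then $W=\frac12$, and the moving walls give $\bar y_k^Ty\ge\frac12$. So $\omega=1$ whether or not $u\le L$. Since 1 is the maximum of $\omega$, its gradient vanishes.

If $G_1$ is active, then $\|v-\psi\|=\frac12$ and $\nabla_vG_1\ne0$. No other constraint involves $v$, so it remains to consider the other constraints.

The choice $y=\bar y_k$ satisfies every wall with margin at least $\frac12$. Hence opposite walls with the same $j$ are never active together. If a fixed and a moving wall with the same $j$ are both active, then $u<2L$ and $W=B_j\pm1$. In that case $L<u<2L$, $W'\ne0$, $\phi_j'=0$, and both end constraints are inactive. This happens for at most one $j$, because the $B_j$ are distinct modulo 1.

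Select one active wall for each $j$ that has one. Their gradients have independent $y$-components. At most one active constraint is left over. After subtraction of a selected gradient if necessary, its gradient is a nonzero vector along the $t$-axis. This proves independence. $\square$

**Lemma 4.2** *Let $0<\varepsilon\le c/m$. There are $\kappa,\delta>0$ and an integer $K\ge c/(L\varepsilon)$, independent of $D$, the words and the keys, such that*

$$f(x)=\kappa\delta^2F(x/\delta),\qquad g_i(x)=\kappa\delta^2G_i(x/\delta),\qquad x^0=0$$

*satisfy H 2.1–H 2.2, and every $\varepsilon$-solution $\delta\cdot(t,y,v)$ has $t>\ell-1$.*

**Proof.** Take a feasible point of the unscaled problem in stage $k$, with $t\le\ell-1$. For a small absolute constant $\gamma>0$, let

$$d=\big(\gamma,\ \bar y_k-y,\ \gamma\psi'(t)-(v-\psi(t))\big).$$

Then $\|d\|\le C$ and $\nabla F^Td=-\gamma$. We claim that

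$$G_i+\nabla G_i^Td\le-\gamma\quad\text{for all }i.\tag{8}$$

For the end constraints and the constants this is immediate. For a wall, the left side is at most $-\frac12+C\gamma$. For $G_1$, put $\rho=2\|v-\psi\|^2\in[0,\frac12]$. By Lemma 4.1, the left side equals

$$\tfrac12-\beta(1-\rho)-2\rho\,\beta'(1-\rho),$$

which is continuous and strictly negative on $[0,\frac12]$. This proves (8) for small $\gamma$.

Choose an absolute constant $\kappa\le1$ so that the scaled Hessians have norm at most 1. Since $G_i\le0$, inequality (8) gives $G_i+\alpha\nabla G_i^Td\le-\alpha\gamma$ for $0<\alpha\le1$. Using the step $\alpha\delta d$ in the definition of $\theta$, with a small absolute constant $\alpha$, we obtain

$$\theta\ge\delta^2\big(\kappa\alpha\gamma-\tfrac12\alpha^2C^2\big)=c_0\delta^2$$

for an absolute constant $c_0>0$.

Set $\delta^2=2\varepsilon/c_0$ and $K=\lfloor1/(6L\delta^2)\rfloor$. The initial gap is at most $\kappa\delta^2\ell\le1$. Since $L\le Cm$, the condition $\varepsilon\le c/m$ with small $c$ ensures $K\ge1$, and hence $K\ge1/(12L\delta^2)$. It also makes the scaled gradient bound $C\kappa\delta\sqrt p$ at most 1. $\square$

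### 4.2. What a method can learn

From now on we work in the unscaled variables. Fix a method making at most $N$ calls, and count its output as one more call. Extend its rules arbitrarily to answer sequences that cannot occur. Put $D=6(N+1)$.

Every word starts *closed*, and to *open* it is to disclose it in full. A call in stage $k$ involves only the words of that stage. Apart from what depends on $G_1$, the answer of $O_r$ is determined by the following disclosures.

**(a)** If $u>2L$, no moving wall is blocking or maximal. The derivatives of each moving wall involve at most one letter, whose position depends only on $t$. This position is *probed*: its letter is disclosed in all $p$ words of the stage.

**(b)** If $u\le2L$, the derivatives of the moving walls do not involve the words. The larger of the two with index $j$ equals $|\sqrt p\,y_j-s_{kj}|-W$. We make two scans.

- The first scan takes $j=1,2,\dots$ in order. It opens a closed word if at least one of the two signs would produce a violation, and it ends at the first actual violation. This determines the first violated moving wall and its value.
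- The second scan opens the closed words in order of decreasing $|y_j|$, and ends at the first one with $s_{kj}y_j\le0$. No remaining closed word can give a larger value. This determines the maximum of the moving walls.

**(c)** Each requested value of a moving wall opens the corresponding word.

Choose the keys and signs independently and uniformly. The words are generated as follows.

*Against a randomized method,* each word is independently uniform among the vectors in $\{-1,1\}^Q$ with sum $s_{kj}\sqrt Q$. This distribution does not depend on the random choices of the method.

*Against a deterministic method,* the letters are assigned during the run. In both cases put

$$n_0=\lfloor10^{-6}p/(r+1)\rfloor<Q/4.$$

An unassigned word shows the letter 0 at every probe. It is assigned when it is opened, when its stage has received $n_0$ calls, or when the run ends, whichever comes first. It then gets the letter $s_{kj}$ in the first $Q/2$ unprobed positions, and 0 elsewhere. All answers agree with the problem finally obtained. Since the method is deterministic, this is its actual run on that problem.

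Say that a call *passes stage $k$* if it belongs to that stage and satisfies $\|y\|^2<17$ and $\bar y_k^Ty>\frac14$.

**Lemma 4.3** *For each $k$, the probability that the method returns an $\varepsilon$-solution without any call passing stage $k$ is at most $1/6$.*

**Proof.** Fix all random choices except $e_k$. Say that a call *guesses* the key if $\|v_k-e_k\|^2<\frac12$. The balls of this form around different coordinate vectors are disjoint.

Consider a call with $t\ge t_k-L/2$ that neither passes stage $k$ nor guesses the key. If $t\le t_k+L/2$, then $\omega$ vanishes there with all its derivatives. If $t>t_k+L/2$, the same holds for $\beta(1-2\|v-\psi\|^2)$. In both cases $G_1$ has the value and derivatives of the constant $\frac12$.

Now modify the run by reporting $G_1$ as this constant whenever $t\ge t_k-L/2$. The modified run does not depend on $e_k$. It therefore contains a guess with probability at most $(N+1)/D=1/6$.

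By Lemma 4.2, an $\varepsilon$-solution has $t>\ell-1$. Feasibility then gives $\|v_k-e_k\|\le\frac12$, so it is a guess. If the true run never passes stage $k$, its first guess also occurs in the modified run. $\square$

**Lemma 4.4** *For each $k$, the probability that one of the first $n_0$ calls in stage $k$ passes that stage is at most $1/6$.*

**Proof.** Fix all random choices except the signs and words of stage $k$. Modify the run by replacing the factor $\beta(2-4\bar y_k^Ty)$ in (7) by 1, in this stage only. This does not change the answer to a call that fails to pass. The two runs thus agree up to and including the choice of the first passing call, and it suffices to treat the modified run.

During its first $n_0$ calls in the stage, the modified run learns about these words only through (a)–(c). Each disclosure is selected on the basis of earlier disclosures. Hence the signs remain conditionally independent, and a disclosure from one word does not change the conditional law of any other sign.

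Let $\mu_j$ be the conditional mean of $s_{kj}$, and put $\Phi=\sum_j\mu_j^2$. Initially $\Phi=0$. We bound its expected increase during one call.

*Requested values.* Opening a word raises $\Phi$ by $1-\mu_j^2\le1$. So (c) contributes at most $r$.

*Scans.* Each opening in a scan ends that scan for at least one of the two signs. This has conditional probability at least $(1-|\mu_j|)/2\ge(1-\mu_j^2)/4$. A scan ends at most once, so it contributes at most 4 in expectation.

*Probes.* In the deterministic construction a probe does not change $\Phi$. In the randomized construction, consider a closed word with $i<Q/4$ disclosed letters of sum $T$. Given its sign $s$, a new letter $\chi$ has mean $(s\sqrt Q-T)/(Q-i)$. Since $Q\ge16$, conditionally on the past,

$$|\operatorname{Cov}(s,\chi)|\le\frac{\sqrt Q}{Q-i}\le\frac4{3\sqrt Q},\qquad|\mathbf E\chi|\le\frac23,\qquad\operatorname{Var}\chi\ge\frac59.$$

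The new conditional mean of $s$ is an affine function of the two-valued variable $\chi$. Hence $\mu_j^2$ increases in expectation by

$$\frac{\operatorname{Cov}(s,\chi)^2}{\operatorname{Var}\chi}\le\frac4Q.$$

Altogether, one call raises $\Phi$ in conditional expectation by at most $r+8+4p/Q\le12(r+1)$. Stop after the first call at which $\Phi\ge p/1600$. By optional stopping and Markov's inequality, this occurs within $n_0$ calls with probability at most $19200\,n_0(r+1)/p$.

Suppose a call with $\|y\|^2<17$ is chosen while $\Phi<p/1600$. Then $\bar y_k^Ty$ has conditional mean at most $\|y\|\sqrt{\Phi/p}\le\frac18$ and conditional variance at most $25/p$. By Chebyshev's inequality, the call passes with probability at most $1600/p$.

The total probability is at most $20800\,n_0(r+1)/p<1/6$. $\square$

**Theorem 4.5** *There is an absolute constant $c>0$ with the following property. Let $m\ge7$, $0\le r\le m$ and $0<\varepsilon\le c/m$. Suppose that a method makes at most $N$ calls of $O_r$ and returns an $\varepsilon$-solution of every problem, in every dimension, with $m$ constraints satisfying H 2.1–H 2.2. If it is deterministic, then*

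$$N\ge\frac c\varepsilon\Big(\frac m{r+1}\Big)^{1/2}.$$

*If it is randomized and succeeds on each problem with probability at least $2/3$, then*

$$N\ge\frac c\varepsilon\Big(\frac m{r+1}\Big)^{1/4}.$$

*Both bounds remain valid for the subclass with a linear objective, $C^\infty$ constraints, a compact feasible set, and linearly independent active gradients at every feasible point.*

**Proof.** By Lemmas 4.1 and 4.2, every constructed problem belongs to the subclass. So the run succeeds with probability at least $2/3$. By Lemmas 4.3 and 4.4, each stage receives at least $n_0+1$ calls with probability at least $1/3$. Summing the expected numbers of calls over the stages gives

$$N+1\ge\frac{K(n_0+1)}3\ge\frac{c\,Q}{L\varepsilon}=\frac{c\sqrt A}\varepsilon.$$

Now insert (6). Decreasing $c$ absorbs the extra call. $\square$

Theorems 3.2, 3.3 and 4.5 together prove the table in the Introduction. Its first row is the case $r=m$.

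## 5. The rate of convergence

The local obstruction is simpler, and it also covers tests that reveal an entire working set. The argument is the classical counting argument for bisection; compare [10].

Let the data be $C^2$, and let $x^*$ be a KKT point with active set $I_*\ne\emptyset$. Assume linear independence, strict complementarity and second-order sufficiency at $x^*$. Replace the active constraints by $g_j(x)\le b_j$, $j\in I_*$. By Fiacco's sensitivity theorem [3], for $b$ in a small closed cube $\mathcal B$ centered at 0 the new problem has a local solution $x^*(b)$. It is $C^1$ in $b$ and has the same active set.

No derivative depends on $b$. We let the method know $f$ and $g$ completely, but learn about $b$ only through tests with at most $M\ge2$ possible answers each. A feasibility test has $M=2$, a blocking index has $M\le m+1$, and a working set has $M\le2^m$. Let $x^k(b)$ be the method's point after $k$ tests, repeating the last point if it stops.

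**Theorem 5.1** *For every such deterministic method and every $\rho\in(0,1)$, the set of $b\in\mathcal B$ with*

$$\liminf_{k\to\infty}\|x^k(b)-x^*(b)\|^{1/k}<\rho$$

*has Hausdorff dimension at most $\log M/\log(1/\rho)$. In particular, this lower limit is at least $M^{-1/|I_*|}$ for almost every $b$. With a bounded number of tests per iteration, superlinear convergence to $x^*(b)$ occurs only on a set of dimension zero. For feasibility tests, the factor $2^{-1/|I_*|}$ is attained in this model.*

**Proof.** The point $x^k(b)$ takes at most $M^k$ values. Since $b=g_{I_*}(x^*(b))$, an error below $\rho^k$ places $b$ in one of $M^k$ balls of radius $C_g\rho^k$, where $C_g$ is a local Lipschitz constant. The set in question is covered by these balls with $k\ge k_0$, for every $k_0$. The series $\sum_kM^k\rho^{ks}$ converges for $s>\log M/\log(1/\rho)$, which proves the dimension bound. Letting $\rho\uparrow M^{-1/|I_*|}$ and $\rho\downarrow0$ gives the next two claims.

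For the last claim, note that $x^*(b')$ is feasible for the right-hand side $b$ exactly when $b'\le b$. Keep a box containing $b$. Take $b'$ to be its lower corner with one coordinate moved to the midpoint. The test at $x^*(b')$ then halves that side of the box. Cycle through the coordinates, and report the solution belonging to the lower corner. The error is $O(2^{-k/|I_*|})$. $\square$

## 6. Examples and conclusions

We now return to Algorithm A of [11], using its notation and step numbers. In both examples the objective is a strongly convex quadratic and there is one linear constraint. The only KKT point is $x^*=0$, with multiplier 1. We take $H_k=I$, which is the exact Hessian of the Lagrangian and is preserved by the BFGS update. The iterates are bounded, and all of H 3.1–H 3.5 and H 4.1–H 4.3 of [11] hold. The parameters of Step 0 are arbitrary.

**Example 6.1** *Theorem 3.7 of [11] fails on an open set of starting points.* Let

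$$f(x)=x_1+\tfrac12\|x\|^2,\qquad g_1(x)=-x_1,\qquad x\in\mathbb R^2,\qquad0<2x_2^0<x_1^0<\varepsilon_0/2.$$

Suppose that the current point satisfies $0<2x_2<x_1$ and $f(x)\le f(x^0)$. Then $x_1<\frac23\varepsilon_0$ and $\|x\|<1$. Steps 1–3 give $J_k=\{1\}$, $d_0^k=-x$ and $0<\eta_k<1$. With $b=1+\eta_k(1+x_1)>1$, the solution of (4) is

$$d=\frac{(\eta_kx_2^2,\ -bx_2)}{b^2+\eta_k^2x_2^2},\qquad z=-\|d\|^2,\qquad0<\|d\|<x_2.$$

In Step 5 we have $\psi_k\le\|d\|$. The correction has norm $x_1+d_1-\psi_k>\|d\|$, so it is discarded. Whatever step length is accepted, $x_1$ increases, $x_2$ decreases but stays positive, and $f$ decreases. By induction $x_1^k\ge x_1^0>0$ for all $k$, so no accumulation point is a KKT point.

**Example 6.2** *Lemma 4.4 and Theorem 4.5 of [11] fail even when the iterates converge to the solution.* Let

$$f(x)=x+\tfrac12x^2,\qquad g_1(x)=-x,\qquad1+x^0=\prod_{i\ge i_0}(1-4^{-i})^{-1},$$

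with $i_0\ge1$ so large that $x^0<\varepsilon_0$. For $0<x<\varepsilon_0$, subproblem (4) gives $d=0$ with a positive multiplier. Complementarity fails, so Step 4.4 empties the working set and gives $d=-(1+x)$. There is then no correction. If Step 5 is read as using the old working set, the correction has norm $1+\psi_k>|d|$ and is discarded.

The Armijo test holds for all $t\le1$, and feasibility means $t\le x/(1+x)$. At $x^0$ this bound lies between $4^{-i_0}$ and $\frac43\,4^{-i_0}$, so the accepted step is $4^{-i_0}$. By induction,

$$t_k=4^{-i_0-k},\qquad1+x^k=\prod_{i\ge i_0+k}(1-4^{-i})^{-1},\qquad\frac{x^{k+1}}{x^k}\to\frac14.$$

In conclusion, no choice of working sets, tilts or matrices can recover the performance of (2) from derivatives and blocking indices alone. In the setting of Theorem 4.5, the global cost rises by a factor of order $m^{1/2}$, or $m^{1/4}$ with randomization. In the setting of Theorem 5.1, the local rate is almost always at best linear.

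Some cases remain open. The global lower bound does not cover oracles that list all violated or nearly active constraints in one call. Its hard problems have dimension and third derivatives that grow as $\varepsilon$ decreases. For randomized methods, we have matched it only when $r$ is bounded or comparable to $m$.
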